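# Goodness-of-fit tests for Markov models: The exact rates of weak dependence

Claude

*Autonomous unpublished manuscript*

Kolmogorov-type tests of a Markov model rest on a deviation process which is a martingale at each fixed argument. We determine how much weak dependence its functional central limit theorem requires when the transition law is not assumed smooth. Let $a_k$ be a nonincreasing bound on the dependence at lag $k$. For the $L^2$ form of Lipschitz weak dependence, and also for strong mixing, the condition $ka_k\to0$ is necessary and sufficient. For the $L^1$ form, the exact condition is $\sum_{k=m}^{m^2}(a_k/k)^{1/2}\to0$, so that summability is not enough. When the relevant condition fails, the worst asymptotic size of the test is one. The positive results extend to estimated parameters and to the triangular arrays of the model-based bootstrap.

## 1. Introduction

A Markov model for a time series can be checked by comparing the observed transitions with those the model prescribes. Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov process of order $p$, let $\mathbb X_{t-1}=(X_{t-1},\dots,X_{t-p})'$ and let $F(y\mid\mathbb X_{t-1})$ be the transition distribution function. Neumann and Paparoditis (2008) built their tests on
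$$U_n(x,y)=\frac1{\sqrt n}\sum_{t=1}^nI(\mathbb X_{t-1}\preceq x)\,[I(X_t\le y)-F(y\mid\mathbb X_{t-1})],\qquad S_n=\sup_{x,y}|U_n(x,y)|,\tag{1.1}$$
where $\preceq$ is the coordinatewise order. They proved tightness from covariance inequalities of the type of Doukhan and Louhichi (1999), with geometrically decaying coefficients. Their central limit theorem for a single sum assumes summable coefficients.

The summands in (1.1) are martingale differences. The finite-dimensional distributions therefore converge for every ergodic process, and the limiting covariance involves no series over lags. This raises the question of whether the test needs any rate of weak dependence and, if it does, which one.

Earlier work follows two lines. The uniform limit theorems for martingales of Levental (1989), Bae and Levental (1995) and Nishiyama (2000) require the conditional variances of increments to be controlled by a deterministic modulus. In the testing literature, such control comes from smoothness of the one-step conditional law; see Koul and Stute (1999) and Escanciano (2007). This smoothness is absent when the innovations are discrete, as in the residual bootstrap. Hilbert space norms make tightness easier (Tsukuda and Nishiyama (2018)), but do not cover $S_n$.

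The second line concerns the ordinary empirical process. Rio (1998, 2000) treated summable $\beta$-mixing coefficients and $\alpha$-mixing coefficients of order $k^{-1-\epsilon}$. Doukhan and Louhichi (1999) and Prieur (2002) used Lipschitz coefficients with much faster polynomial decay, and Dedecker (2010) used coefficients based on half-lines. We know of no earlier necessary and sufficient rate for (1.1).

We find this rate for three kinds of coefficients. The obstacle to tightness is a cluster of about $\sqrt n$ observations in a very short interval, and the three kinds differ in how such a cluster can be spread over time. Under mixing, the critical cluster lasts about $\sqrt n$ steps. Under $L^2$ weak dependence, it lasts about $n$ steps. Under $L^1$ weak dependence, all durations between $\sqrt n$ and $n$ contribute, which explains the sum from $m$ to $m^2$.

The upper bound combines the potential argument of Garsia (1973), a dyadic splitting of lags as in Peligrad and Utev (2005), and the random signs used by Rio (2000) for sums of covariances. The counterexamples use binary search, the standard obstruction for half-lines in sequential problems; see Littlestone (1988) and Rakhlin, Sridharan and Tewari (2015). The new step there is to hide such searches in a stationary Markov chain with a prescribed rate of dependence.

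Section 2 introduces the assumptions. Section 3 states the limit theorem and its converse, and Section 4 treats bootstrap arrays. Section 5 proves an inequality for cell counts of general stationary sequences. The remaining proofs are in Section 6.

## 2. Assumptions and examples of processes

Our basic assumption is the following.

**(A1)** The process $(X_t)$ is stationary, ergodic and Markov of order $p$. Its marginal distribution function $F_X$ is continuous.

### 2.1. Coefficients of dependence

Let $\mathcal F_t=\sigma(X_s,s\le t)$. For $1\le q<\infty$, put
$$\theta_q(k)=\sup_{\mathrm{Lip}(h)\le1}\big\|E[h(F_X(X_k))\mid\mathcal F_0]-Eh(F_X(X_k))\big\|_q ,$$
$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_0,\ B\in\sigma(X_k)\}.$$
These coefficients are nonincreasing in $k$ and involve only one future variable. We write $\beta(k)\ge\alpha(k)$ for the usual coefficient of absolute regularity between $\mathcal F_0$ and $\sigma(X_t,t\ge k)$.

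The coefficient $\theta_1$ is that of Dedecker and Doukhan (2003), applied to $F_X(X_t)$. If $F_X$ is Lipschitz, inequalities (2.2) and (2.6) of Neumann and Paparoditis (2008) imply geometric decay of $\theta_2$.

For a positive nonincreasing sequence $(a_k)$, consider the conditions
$$\lim_{m\to\infty}\sum_{k=m}^{m^2}\sqrt{a_k/k}=0,\tag{2.1}$$
$$\lim_{k\to\infty}ka_k=0.\tag{2.2}$$
Condition (2.1) holds if $a_k=o(1/(k\log^2k))$, but fails for the summable sequence $1/(k\log^2k)$. Condition (2.2) is strictly weaker than summability.

**(A2)** One of the following holds for all $k\ge1$:

- (a) $\theta_1(k)\le a_k$, where $(a_k)$ satisfies (2.1);
- (b) $\theta_q(k)\le a_k$ for some $q>1$, where $(a_k)$ satisfies (2.2);
- (c) $\alpha(k)\le a_k$, where $(a_k)$ satisfies (2.2).

### 2.2. Contractive recursions

Let $X_t=G(\mathbb X_{t-1},\varepsilon_t)$ be a causal function of i.i.d. innovations. Obtain $X_t'$ by resampling the innovations up to time $0$. Suppose that $E\min(1,|X_k-X_k'|)$ decays geometrically, as it does for causal AR($p$) and ARCH($p$) models with finite variance. If
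$$|F_X(x)-F_X(y)|\le C\big|\log|x-y|\big|^{-\kappa}\qquad\text{for }|x-y|\le1/2,$$
then $\theta_1(k)\le E|F_X(X_k)-F_X(X'_k)|=O(k^{-\kappa})$. Thus (A2) holds whenever $\kappa>1$. The innovations may be discrete and the stationary law may be singular.

## 3. The test statistic and its limit distribution

Write $z=(x,y)\in\bar{\mathbb R}^{p+1}$. Under (A1), let $U$ be the centered Gaussian process with covariance $\Gamma(z,z')=Ec_{z,z'}(\mathbb X_0)$, where
$$c_{z,z'}(u)=I(u\preceq x\wedge x')\,[F(y\wedge y'\mid u)-F(y\mid u)F(y'\mid u)].$$
We have $E(U(z)-U(z'))^2\le\sum_i|F_X(z_i)-F_X(z_i')|$. By Dudley's entropy bound, $U$ has a continuous version and
$$E\sup_z|U(z)|\le C_p,\tag{3.1}$$
with a constant depending only on $p$. Weak convergence is understood in $\ell^\infty(\bar{\mathbb R}^{p+1})$.

**Theorem 3.1.** *Under* (A1) *and* (A2), $U_n\xrightarrow{d}U$.

None of the rates in (A2) can be relaxed, even if much stronger coefficients are used.

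**Theorem 3.2.** *Let $(a_k)$ be positive and nonincreasing, and let $C_0<\infty$ and $\epsilon>0$. In each case below, there is a stationary ergodic first-order Markov chain with uniform marginal distribution such that*
$$\limsup_{n\to\infty}P(S_n>C_0)\ge1-\epsilon .$$

- (a) *If* (2.1) *fails, the chain can be chosen with $\theta_1(k)=O(a_k)$.*
- (b) *If* (2.2) *fails, it can be chosen with $\theta_q(k)=O(a_k)$ for every $q<\infty$.*
- (c) *If* (2.2) *fails, it can be chosen with $\beta(k)=O(a_k)$.*

*In cases* (a) *and* (b) *there is, moreover, a copy $(X'_t)$ of the chain, independent of $\mathcal F_0$, such that for the respective values of $q$,*
$$\big\|E[\,|X_k-X_k'|\mid\mathcal F_0]\big\|_q=O(a_k).\tag{3.2}$$

The bound (3.2) also controls Lipschitz functions of any number of future variables. In particular, (2.1) is the exact condition for the coupling coefficient $\tau$ of Dedecker and Prieur (2005), applied to $F_X(X_t)$.

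For $\gamma\in(0,1)$, let $t_{1-\gamma}$ be the $(1-\gamma)$-quantile of $\sup|U|$ for the process under test.

**Corollary 3.1.** *Fix one of the coefficients $\theta_q$, $\alpha$, $\beta$. Let $\mathcal C$ be the class of processes satisfying* (A1) *for which this coefficient is $O(a_k)$. Then*
$$\sup_{\mathcal C}\ \limsup_{n\to\infty}P(S_n>t_{1-\gamma})=\begin{cases}\gamma,&\text{if the rate condition holds,}\\1,&\text{otherwise.}\end{cases}$$
*The rate condition is* (2.1) *for $\theta_1$ and* (2.2) *for the other coefficients.*

Now let $F=F_\vartheta$ belong to a parametric family. Define $\widehat U_n$ by replacing $F$ in (1.1) with $F_{\widehat\vartheta}$.

**(A3)** We have $\widehat\vartheta-\vartheta=n^{-1}\sum_{t=1}^nl(\mathbb X_{t-1},X_t)+o_P(n^{-1/2})$, where the summands are square integrable martingale differences. For a closed ball $V$ around $\vartheta$ and each $u$, the parameter gradient $\dot F_{\vartheta'}(y\mid u)$ is continuous in $(\vartheta',y)\in V\times\bar{\mathbb R}$. Its norm is bounded by a function of $u$ which is integrable under the law of $\mathbb X_0$.

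**Corollary 3.2.** *Under* (A1)–(A3), $\widehat U_n\xrightarrow dU-\mu'Z$. *Here $\mu(x,y)=E[I(\mathbb X_0\preceq x)\dot F_\vartheta(y\mid\mathbb X_0)]$, and $(U,Z)$ is the Gaussian limit of $(U_n,\sqrt n(\widehat\vartheta-\vartheta))$.*

We do not treat the further term which arises when the innovation law is estimated nonparametrically.

## 4. Bootstrap approximations

Given the data, a model-based bootstrap produces a Markov process which changes with $n$. Since our bounds depend on the process only through its coefficients, they also apply to such arrays.

**(B1)** Each $(X_t^{(n)})_t$ is stationary and Markov of order $p$, with continuous marginal distribution function. The finite-dimensional distributions converge to those of a process satisfying (A1). The transition laws satisfy $F^{(n)}(\cdot\mid u_n)\Rightarrow F(\cdot\mid u)$ whenever $u_n\to u$.

Lemma 4.2 of Neumann and Paparoditis (2008) gives conditions under which convergence of the transition laws implies that of the finite-dimensional distributions. Let $U_n^*$ be the process (1.1) formed from $X^{(n)}$ and $F^{(n)}$.

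**Theorem 4.1.** *Suppose that* (B1) *holds and that all $X^{(n)}$ satisfy the same alternative of* (A2), *with the same $(a_k)$ and $q$. Then $U_n^*\xrightarrow dU$.*

## 5. An inequality for cell counts

In this section, $(X_t)$ is any stationary sequence with uniform marginals on $[0,1]$. Let $\mathcal D_j$ be the partition of $(0,1]$ into left-open intervals of length $2^{-j}$, and put
$$N(A)=\sum_{t=1}^nI(X_t\in A),\qquad\widetilde N(A)=\sum_{t=1}^nP(X_t\in A\mid\mathcal F_{t-1}).$$

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $n$ and $j$,*
$$E\max_{A\in\mathcal D_j}\{N(A)+\widetilde N(A)\}\le C\Big(n2^{-5j/6}+n^{3/8}+\sum_kkb_k\Big).\tag{5.1}$$
*The sum runs over the powers of two in $(n^{1/4},n]$. One may take either*
$$b_k=(n/k)^{1/(2q)}\theta_q(k)^{1/2}\quad(1\le q\le2)\qquad\text{or}\qquad b_k=\min\Big\{\Big(\frac{n\alpha(k)}k\Big)^{1/6},\Big(\frac{n\alpha(k)}k\Big)^{2/3}\Big\}.$$

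**Proof.** For a finite family $Y=(Y_\iota)$ of random variables, write
$$\|Y\|_{r,s}=\Big\|\Big(\sum_\iota|Y_\iota|^s\Big)^{1/s}\Big\|_r,\qquad Y_\iota^*=\max_{0\le t\le n}|E[Y_\iota\mid\mathcal F_t]|.$$
We use the Fefferman–Stein form of Doob's inequality,
$$\|Y^*\|_{r,s}\le C_{r,s}\|Y\|_{r,s},\qquad1<r,s<\infty,\tag{5.2}$$
whose constant does not depend on the size of the family; see Hytönen *et al.* (2016), Section 3.2.

(i) *Reduction to forecasts.* Let $\nu_{t,l}$ be the conditional law of $X_{t+l}$ given $\mathcal F_t$. Put
$$Z_t(A)=\sum_{l=0}^{n-1}\nu_{t,l}(A),\qquad\bar Z(A)=\max_{1\le t\le n}Z_t(A).$$
For a variable $Y\ge0$, write $\max_{0\le s\le t}E[Y\mid\mathcal F_s]=\delta_1+\dots+\delta_t$, where $\delta_s\ge0$ is $\mathcal F_s$-measurable. Then
$$E[N(A)Y]\le E\sum_{s=1}^n\delta_s\sum_{t=s}^nI(X_t\in A)\le E\sum_{s=1}^n\delta_sZ_s(A)\le E[\bar Z(A)Y^*].$$
Also,
$$E[\widetilde N(A)Y]=E\sum_{t=1}^nI(X_t\in A)E[Y\mid\mathcal F_{t-1}]\le E[N(A)Y^*].$$
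Let $Y$ depend on $A$ and sum over $A\in\mathcal D_j$. Duality and (5.2) with $(r,s)=(3,6/5)$ give
$$\|N\|_{3/2,6}+\|\widetilde N\|_{3/2,6}\le C\|\bar Z\|_{3/2,6}.\tag{5.3}$$

Let $k\le n$ be a power of two and let $m=\lceil n/k\rceil$. For $(i-1)k<t\le ik$ and $t\le n$, the tower property gives
$$\sum_{l=2k}^{4k-1}\nu_{t,l}(A)\le\sum_{l=k+1}^{4k}E[\nu_{ik,l}(A)\mid\mathcal F_t]\le\sum_{l=k+1}^{4k}\Big(\sum_{i'=1}^m(\nu_{i'k,l}(A)^*)^6\Big)^{1/6}.$$
We apply (5.2) to the family indexed by $(i',A)$. With $\rho_{t,l}=(\sum_{A}\nu_{t,l}(A)^6)^{1/6}\le1$, this yields
$$\|\bar Z\|_{3/2,6}\le2n^{1/6}+C\sum_k\sum_{l=k+1}^{4k}\big\|(\rho_{ik,l})_{i\le m}\big\|_{3/2,6}.\tag{5.4}$$
The first term accounts for lags $0$ and $1$. Each norm on the right is at most $m^{1/6}$, so the terms with $k\le n^{1/4}$ contribute at most $Cn^{3/8}$.

(ii) *Forecasts under weak dependence.* Fix $t,l$ and write $\nu=\nu_{t,l}$ and $\theta=\theta_q(l)$. For $w=2^{-b}$ with $0\le b\le j$, let $K_w$ be the number of $A\in\mathcal D_j$ with $\nu(A)>4w$. For $B\in\mathcal D_b$, put
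$$\phi_B(u)=(1-\operatorname{dist}(u,B)/w)_+,\qquad d_B=\int\phi_B\,d\nu-\int_0^1\phi_B(u)\,du.$$
For every choice of signs, $w\sum_B\pm\phi_B$ has Lipschitz constant at most $2$. Averaging over the signs, the inequalities of Khintchine and Minkowski give
$$\Big\|w\Big(\sum_Bd_B^2\Big)^{1/2}\Big\|_q\le3\theta.$$
If $B$ contains $h\ge1$ of the cells counted by $K_w$, then $d_B\ge4wh-3w\ge w\sqrt h$. Consequently,
$$\|w^2K_w^{1/2}\|_q\le3\theta.\tag{5.5}$$

Sorting the cells by their mass, we obtain $\rho_{t,l}^6\le(4\cdot2^{-j})^5+\sum_w(8w)^6K_w$. Hence
$$\rho_{t,l}\le4\cdot2^{-5j/6}+W,\qquad W=8\Big(\sum_ww^6K_w\Big)^{1/6}.\tag{5.6}$$
If $K_w=0$ for all $w\ge x$ and $K_w\le(x/w)^5$ for all $w<x$, then $W\le9x$. By (5.5),
$$P(W>9x)\le\sum_{w\ge x}\Big(\frac{3\theta}{w^2}\Big)^q+\sum_{w<x}\Big(\frac{3\theta w^{1/2}}{x^{5/2}}\Big)^q\le C\Big(\frac{\theta}{x^2}\Big)^q.\tag{5.7}$$

For arbitrarily dependent copies $W_1,\dots,W_m$ of a variable $W\ge0$, truncation at $x_0$ gives
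$$\|(W_i)\|_{3/2,6}\le\big(mE[W^6;W\le x_0]\big)^{1/6}+\big(mE[W^{3/2};W>x_0]\big)^{2/3}.\tag{5.8}$$
Take $x_0=m^{1/(2q)}\theta^{1/2}$. Since $2\le2q\le4$, integration of (5.7) bounds both terms by $Cx_0$. The deterministic term in (5.6) contributes at most
$$C\sum_kk(n/k)^{1/6}2^{-5j/6}\le Cn2^{-5j/6}$$
to (5.4). Together with (5.3), this proves (5.1) for the first choice of $b_k$.

(iii) *Forecasts under mixing.* We also have $\rho_{t,l}\le2^{-5j/6}+W$ with
$$W=\min\Big\{1,\Big(\sum_A(\nu(A)-2^{-j})^2\Big)^{1/2}\Big\}.$$
For $|h|\le1$, the covariance inequality for strong mixing gives $E|\int h\,d\nu-\int_0^1h|\le4\alpha(l)$. Taking $h=\sum_A\pm I_A$ and using Khintchine's inequality, we get $EW\le6\alpha(l)$. Now (5.8) with $x_0=1$ and with $x_0=0$ gives the second choice of $b_k$. □

## 6. Proofs of the main results

**Proof of Theorem 3.1.** The finite-dimensional distributions converge by the central limit theorem for stationary ergodic martingale differences. It remains to prove asymptotic equicontinuity; see van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.7. Since $F_X$ is continuous, replacing $X_t$ by $F_X(X_t)$ almost surely only reparametrizes $U_n$. We therefore assume uniform marginals.

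(i) *Cell counts.* We claim that $\sum_kkb_k=o(\sqrt n)$ in (5.1). In case (a), monotonicity gives
$$\sum_kkb_k\le\sqrt n\sum_k\sqrt{ka_k}\le C\sqrt n\sum_{n^{1/4}/2<l\le n}\sqrt{a_l/l}.$$
For large $n$, the last range is covered by three intervals $[m,m^2]$, so (2.1) applies.

For the other cases, put $\epsilon_n=\sup_{k>n^{1/4}}ka_k\to0$. In case (b) we may assume $q\le2$, and
$$\sum_kkb_k\le\sqrt{\epsilon_nn}\sum_k(k/n)^{1/2-1/(2q)}\le C_q\sqrt{\epsilon_nn}.$$
In case (c), splitting the sum at $k=\sqrt{\epsilon_nn}$ gives
$$\sum_kkb_k\le\sum_kk\min\{(\epsilon_nn/k^2)^{1/6},(\epsilon_nn/k^2)^{2/3}\}\le C\sqrt{\epsilon_nn}.$$

Let $J=\lceil\log_2n\rceil$ and $H_j=p+\max_{A\in\mathcal D_j}\{N(A)+\widetilde N(A)\}$. Theorem 5.1 now yields
$$EH_j\le Cn2^{-j/2}\quad(j\le J),\qquad EH_J=o(\sqrt n).\tag{6.1}$$

(ii) *Chaining.* Put $d=p+1$ and $I_t(z)=I((\mathbb X_{t-1},X_t)\preceq z)$. The summands in (1.1) are $I_t(z)-E[I_t(z)\mid\mathcal F_{t-1}]$.

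Call $z,z'\in[0,1]^d$ neighbors at level $j$ if both lie in $2^{-j}\mathbb Z^d$ and $\|z-z'\|_\infty\le2^{-j}$. For such a pair,
$$|I_t(z)-I_t(z')|\le\sum_{i=0}^pI(X_{t-i}\in A_i)\tag{6.2}$$
with suitable $A_i\in\mathcal D_j$. Thus $\sqrt n(U_n(z)-U_n(z'))$ is a martingale sum with increments bounded by $2$ and predictable variation at most $dH_j$.

Let $\Delta_j$ be the largest value of $|U_n(z)-U_n(z')|$ over neighbors at level $j$. For such a martingale $M$, the inequality of Freedman (1975) gives
$$P(|M|>u,\langle M\rangle\le v)\le2\exp\{-u^2/(2v+4u)\}.$$
For $j\le J$, take $u=\sqrt n2^{-j/16}$ and $v=dn2^{-j/4}\ge u$. With (6.1), we get
$$P(\Delta_j>2^{-j/16})\le C2^{-j/4}+C2^{jd}\exp\{-2^{j/8}/(6d)\}.\tag{6.3}$$

Let $\pi_jz$ be $z$ rounded down to the grid of level $j$. Inequality (6.2) also holds for $z$ and $\pi_Jz$, with cells in $\mathcal D_J$. Hence $|U_n(z)-U_n(\pi_Jz)|\le dH_J/\sqrt n$. Since $\pi_{j-1}z$ and $\pi_jz$ are neighbors at level $j$,
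$$\sup_{\|z-z'\|_\infty\le2^{-j_0}}|U_n(z)-U_n(z')|\le2\sum_{j=j_0}^J\Delta_j+\frac{2dH_J}{\sqrt n}.$$
By (6.1) and (6.3), the right side tends to zero in probability as $n\to\infty$ and then $j_0\to\infty$. All bounds depend only on $p$, $q$ and $(a_k)$. □

**Proof of Theorem 3.2.** It suffices to take $p=1$, because additional coordinates of $x$ can be set to $+\infty$. We identify numbers in $[0,1]$ with their ternary expansions. The ambiguous expansions will have probability zero.

Choose an integer $M$ with $e^{-M}+6/M<\epsilon$ and a power of two $\Lambda>\max\{1,16C_0\sqrt{M+2}\}$. The construction uses powers of four $n_1<n_2<\cdots$, integers $s_i=\Lambda\sqrt{n_i}$, lifetimes $\ell_i\le n_i$, and weights $w_{i,l}$ for $1\le l\le\ell_i$. Each weight is either $0$ or $2^{-b}$ with $1\le b\le\min(l,\log_2n_i)$. We require
$$n_{i+1}\ge n_i^3,\qquad\eta:=\sum_is_i/n_i\le M^{-2},\qquad2s_i\le\sum_lw_{i,l}\le3s_i.\tag{6.4}$$
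These parameters are chosen in steps (iv) and (v).

(i) *The chain.* Let $\xi_{t,m}$, for $t\in\mathbb Z$ and $m\ge1$, be independent and uniform on $\{0,2\}$. Write $\xi_t=(\xi_{t,m})_m$ and $\mathcal G_t=\sigma(\xi_s,s\le t)$.

Choose increasing integers $L_k\ge k$ with $2^{-L_k}\le a_k$. Enumerate the pairs $(h,m)$, $h\ge0$, $m\ge1$, so that the first $L_k$ pairs have $h<k$ for every $k\ge1$. This is achieved by placing the pairs with $h\ge1$ sparsely enough. Let $R_t$ have the digits $\xi_{t-h,m}$ in this order.

Then $R_t$ has independent fair digits and generates $\mathcal G_t$. Its first $L_k$ digits depend only on $\xi_{t-k+1},\dots,\xi_t$. In particular, its first digit $r_t$ is independent of $\mathcal G_{t-1}$.

At each time $t$, a *search* of generation $i$ is born with probability $1/n_i$. Let $\chi_{i,t}$ be the indicator of this event. The search has an *address* $\zeta$, uniform on $\{0,2\}^{n_i}$. The indicator and the address are read from separate coordinates $\xi_{t,m}$ with $m\in E_i$. The finite sets $E_i$ are disjoint, and $E_i$ avoids every $m$ occurring among the first $n_i$ pairs. Thus the births and addresses of generation $i$ are independent of the first $n_i$ digits of all the $R_t$.

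A search born at $t_0$ has a *match* at time $t_0+l$ if $w_{i,l}=2^{-b}$ and the first $b$ digits of $R_{t_0+l}$ agree with those of $\zeta$. It *claims* the times $t_1<t_2<\cdots$ of its first $s_i$ matches, or of all its matches if there are fewer. Its *node* at time $t_m$ is the string
$$\zeta\,r_{t_1+1}\cdots r_{t_{m-1}+1}.$$
By stationarity, the expected number of claims on a given time is at most $\eta$. Among these claims, the one of largest weight wins. Ties are broken by generation and then by time of birth.

If $t$ is unclaimed, put $Y_t=R_t$. Otherwise, let the expansion of $Y_t$ consist of the winning node, the digit $1$, and the digits of $R_t$.

The variable $Y_t$ is $\mathcal G_t$-measurable and determines $R_t$. Hence $(Y_t)$ is a stationary ergodic Markov chain with continuous marginal distribution function $F_Y$. The required chain is $X_t=F_Y(Y_t)$, which has the same statistic $S_n$. Since the first digit of $Y_t$ is always $r_t$,
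$$I(Y_t\le\tfrac12)-P(Y_t\le\tfrac12\mid Y_{t-1})=\begin{cases}1/2,&r_t=0,\\-1/2,&r_t=2.\end{cases}\tag{6.5}$$

(ii) *The statistic is large.* Write $n=n_i$, $s=s_i$ and $T=(M+2)n$. With probability at least $1-e^{-M}$, a search of generation $i$ is born in $[1,Mn]$. Conditionally on a birth at a given time in this range, we bound three ways in which the search can fail.

- *It has fewer than $s$ matches.* Given $\zeta$, the match indicators are $\log_2n$-dependent, with means $w_{i,l}$. By Chebyshev's inequality, the probability is at most $3(2\log_2n+1)/s$.
- *More than $s/2$ of its match times are claimed by other searches of generation at most $i$.* Those claims are independent of this birth and of $\zeta$. The expected number of such times is thus at most $\eta\sum_lw_{i,l}\le3\eta s$, and the probability is at most $6\eta$.
- *Its address equals the first $n$ digits of some $R_t$ with $0\le t\le T$, or the address of another search of generation $i$ born in $[-n,T]$.* The probability is at most $3T2^{-n}$.

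The expected number of failing searches born in $[1,Mn]$ is therefore at most $6/M+o(1)$ as $i\to\infty$. The probability that a higher generation claims a time in $[0,T]$ is at most $(T+1)\sum_{j>i}s_j/n_j=o(1)$. So, with probability at least $1-\epsilon$ for large $i$, there is a search which does not fail, and no higher generation makes a claim in $[0,T]$.

Let $[x_-,x_+]$ be the interval of numbers whose expansion begins with the address of this search. Nodes of lower generations are shorter than $n$ and are followed by the digit $1$. Thus the observations among $Y_0,\dots,Y_{T-1}$ in this interval are exactly those at times won by the search. There are at least $s/2$ of them.

Let $x^*$ have the expansion $\zeta\,r_{t_1+1}\cdots r_{t_s+1}111\cdots$. At a time $t_m$ won by the search, $Y_{t_m}<x^*$ if and only if $r_{t_m+1}=2$. By (6.5), the deviation process of $(Y_t)$ satisfies
$$|U_T(x^*,\tfrac12)-U_T(x_-,\tfrac12)|+|U_T(x_+,\tfrac12)-U_T(x^*,\tfrac12)|\ge\frac{s}{4\sqrt T}.$$
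Hence $S_T\ge\Lambda/(16\sqrt{M+2})>C_0$.

(iii) *A coupling bound.* We first show that, for $v\in\{0,2\}^b$,
$$P(Y_0\text{ begins with }v)\le2\cdot2^{-b}.\tag{6.6}$$
The claim times of a search are stopping times, so each digit $r_{t_m+1}$ is fair given the preceding digits of its string. The full string therefore begins with $v$ with probability at most $2^{-b}$. A search makes at most $s_i$ claims. By stationarity, generation $i$ contributes at most $(s_i/n_i)2^{-b}$ to (6.6). Unclaimed times contribute at most $2^{-b}$, which proves (6.6).

Replace $(\xi_t)_{t\le0}$ by an independent copy, and mark the resulting objects with primes. Call a search *old* if it is born at a time $t\le0$, and *new* otherwise. Since $b\le l$, new searches make the same claims and have the same nodes in both systems. Also, $R_k$ and $R_k'$ share their first $L_k$ digits. There are three cases at time $k$.

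- The time is unclaimed in both systems. Then (6.6) gives $|X_k-X_k'|\le2\cdot2^{-L_k}$.
- A new search wins in both systems. It is then the same search, and $Y_k,Y_k'$ share the node, the digit $1$ and the next $L_k$ digits. For $Y_0$ to begin with this string, the first $L_k$ digits of $R_0$ must take prescribed values. Hence $|X_k-X'_k|\le2^{-L_k}$.
- An old search wins in at least one system. Let $2^{-b}$ be the largest weight of an old claim in either system. No new claim has a larger weight, so $Y_k$ and $Y_k'$ share their first $b$ digits with $R_k$ and $R'_k$, respectively. Then (6.6) gives $|X_k-X_k'|\le2\max(2^{-b},2^{-L_k})$.

If $b\le L_k$, the first $b$ digits of $R_k$ are independent of $\mathcal G_0\vee\mathcal G_0'$. An old search of current weight $2^{-b}$ then claims time $k$ with conditional probability at most $2^{-b}$. Consequently,
$$\big\|E[\,|X_k-X_k'|\mid\mathcal G_0]\big\|_q\le2a_k+4\Big\|\sum_i\sum_{l\ge k}w_{i,l}^2\,\chi_{i,k-l}\Big\|_q.\tag{6.7}$$
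The left side dominates $\theta_q(k)$.

(iv) *Parameters for cases* (b) *and* (a). Suppose that (2.2) fails. By monotonicity, there is $c>0$ such that $na_n\ge c$ for infinitely many powers of four. Choose the $n_i$ among them, large and sparse enough for (6.4). Put $\ell_i=n_i$ and
$$w_{i,l}=4\Lambda n_i^{-1/2}I(l>n_i/2).$$
A binomial variable with mean at most $1$ has $L^q$ norm at most $C_q$. The last norm in (6.7) is therefore at most $16\Lambda^2C_q\sum_{i:n_i\ge k}n_i^{-1}=O(a_k)$. This proves (b).

For (a), we may now assume that (2.2) holds and (2.1) fails. For large $j_0$, the interval $[j_0,2j_0+2]$ is covered by two intervals of the form $[4J,6J]$. Hence there is $c>0$ such that, for infinitely many integers $J$,
$$\sum_{j=4J}^{6J}\sqrt{2^ja_{2^j}}\ge c.$$
For such a $J$, let $n=2^{6J}$. Put $e_j=a_{2^j}-a_{2^{j+1}}$ for $4J\le j<6J$, and $e_{6J}=a_n$. Since $\sqrt{a_{2^j}}\le\sum_{j'\ge j}\sqrt{e_{j'}}$, we have $\sum_j\sqrt{2^je_j}\ge c/4$. With $\Lambda'=64\Lambda/c$, define
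$$\widetilde w_l=\Lambda'\sqrt{ne_j2^{-j}}\qquad\text{for }2^{j-1}<l\le2^j,\quad4J\le j\le6J,$$
and $\widetilde w_l=0$ otherwise. Then $\sum_l\widetilde w_l\ge8\Lambda\sqrt n$. By (2.2), $\max_l\widetilde w_l\le\Lambda'n^{-1/6}$ for large $J$.

Round each weight down to a power of two, and discard those below $1/n$. The total remains at least $4\Lambda\sqrt n-1$. Discard further weights until it lies between $2\Lambda\sqrt n$ and $3\Lambda\sqrt n$. For large $J$, the resulting weights $w_l$ are admissible with lifetime $n$, and
$$\frac1n\sum_{l\ge k}w_l^2\le\Lambda'^2\sum_{j:2^j\ge k}e_j\le\Lambda'^2a_{k\vee n^{2/3}}\,I(k\le n).$$
Choose the $n_i$ among these $n$, so sparse that (6.4) holds and $a_{n_{i+1}^{2/3}}\le a_{n_i}/2$. For $q=1$, the last norm in (6.7) is then at most $2\Lambda'^2a_k$. This proves (a).

(v) *Case* (c). Take $\ell_i=4s_i$ and $w_{i,l}=1/2$, so that matches depend only on the digits $r_t$ and the addresses. The possible values of $\ell_i$ form a geometric progression of ratio $2$. We can therefore arrange both (6.4) and $\ell_ia_{\ell_i}\ge c>0$.

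We now store only the living searches in $Y_t$. Consider the list of searches born in $[t-\ell_i,t]$, over all generations $i$, with their generations, ages, addresses and the digits $r_s$ since their births. This list is almost surely finite, so it can be coded by an integer $Q_t\ge0$. Let the expansion of $Y_t$ begin with the winning node, or with $r_t$ if $t$ is unclaimed. Continue with the digit $1$, then $Q_t$ zeros, the digit $2$, and fresh independent fair digits from $\{0,2\}$.

The variable $Y_t$ determines the list, and $Y_{t+1}$ is a function of the list and of new independent variables. Thus $(Y_t)$ is again a stationary ergodic Markov chain with continuous marginal. Equation (6.5) and step (ii) remain valid.

Resample all variables up to time $0$. The two chains agree at all times $t\ge k$, unless an old search is alive at time $k$ in one of them. Therefore
$$\beta(k)\le2\sum_{i:\ell_i\ge k}\frac{\ell_i}{n_i}=32\Lambda^2\sum_{i:\ell_i\ge k}\frac1{\ell_i}=O(a_k).$$
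Passing to $F_Y(Y_t)$ completes the proof. □

**Proof of Corollary 3.1.** If the rate condition holds, Theorem 3.1 gives $S_n\xrightarrow d\sup|U|$. The process $U$ is not identically zero: otherwise $X_t$ would be $\mathcal F_{t-1}$-measurable, and the coefficients could not tend to zero. The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution (Tsirelson (1975)). Hence the rejection probability tends to $\gamma$.

If the condition fails, note that $t_{1-\gamma}\le C_p/\gamma$ by (3.1). Apply Theorem 3.2 with $C_0=C_p/\gamma$ and arbitrary $\epsilon$. □

**Proof of Corollary 3.2.** By compactness, continuity and domination, the functions $u\mapsto I(u\preceq x)\dot F_{\vartheta'}(y\mid u)$ have finite $L^1$ bracketing numbers. The ergodic theorem thus holds uniformly over them. The mean value theorem gives
$$\sup_z\big|\widehat U_n(z)-U_n(z)+\mu(z)'\sqrt n(\widehat\vartheta-\vartheta)\big|=o_P(1).$$
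Joint convergence follows from Theorem 3.1 and the multivariate martingale central limit theorem. □

**Proof of Theorem 4.1.** The equicontinuity bounds in the proof of Theorem 3.1 do not use ergodicity, and they hold uniformly over the array. The marginal distribution functions converge uniformly to $F_X$. Hence $U_n^*$ is asymptotically equicontinuous for the pseudometric $\max_i|F_X(z_i)-F_X(z_i')|$.

Fix $z,z'$. Write $c=c_{z,z'}$, and let $c_n$ be its analogue for $F^{(n)}$. Since $F_X$ is continuous, $F(\cdot\mid u)$ has no atom at $y$ or $y'$ for almost every $u$. By (B1), for almost every $u$ we therefore have $c_n(u_n)\to c(u)$ whenever $u_n\to u$. Splitting the sample into blocks of fixed length $m$ and applying the extended continuous mapping theorem, we obtain
$$\limsup_{n\to\infty}E\Big|\frac1n\sum_{t=1}^nc_n(\mathbb X^{(n)}_{t-1})-\Gamma(z,z')\Big|\le E\Big|\frac1m\sum_{t=1}^mc(\mathbb X_{t-1})-\Gamma(z,z')\Big|.$$
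The right side tends to zero as $m\to\infty$, by ergodicity. The summands of $U_n^*$ are bounded by $n^{-1/2}$, so the central limit theorem for martingale arrays (Hall and Heyde (1980), Chapter 3) gives convergence of the finite-dimensional distributions. □
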